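# The Price of Batch Querying in Active Learning for Multiple Target Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many labels are needed to learn $k$ target models to excess error $\varepsilon$ when the labels are requested in $r$ batches. We consider binary classification in which at least one model contains the target. For fixed $r\ge3$, constant confidence and $\varepsilon\le 1/(8k)$, we determine the worst-case query complexity up to logarithmic factors. It is $k+(k/\varepsilon)^{1/r}$ if every model has bounded star number. It is $k+(k^2/\varepsilon)^{1/r}$ if every model has only bounded VC dimension and uniformly bounded disagreement coefficient. In contrast, for small $\varepsilon$, any method that samples at random within the cells formed by the disagreement regions needs $\Omega((k^{r-1}/\varepsilon)^{1/r})$ labels, even for thresholds. Such methods include batch CAL and the voting rule of DIAM with random tie-breaking.

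**Index Terms**—Active learning, multiple target models, batch mode, query complexity, lower bounds.

## 1 Introduction

One labeled dataset often has to serve several models, for example when a system runs on devices of different capacities. Huang, Li and Tang [15] formalized this as active learning (AL) for multiple target models. They showed that when the target lies in the union of the $k$ hypothesis spaces, it suffices to learn the union and project the result onto each space. They also proposed DIAM, which prefers points lying in many disagreement regions.

Their analysis lets the learner see each label before choosing the next query. Their deep learning implementation queries in a few large batches, because all models are retrained after each batch. This difference matters for label sharing. With sequential queries, $k$ threshold models on $n$ points can be learned from $O(k+\log n)$ labels [2], so the cost of the extra models is additive. Running $k$ searches side by side in $r$ batches instead multiplies the cost by $k$. We therefore ask: "*How well can target models share labels when the number of batches is limited?*"

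We answer this question for binary classification with the target in the union of the models. Below, the failure probability is $1/3$, $\varepsilon\le1/(8k)$, $2\le r\le\log_2(1/\varepsilon)$, and $\operatorname{Log}a=\max\{\ln a,1\}$. Our contributions are as follows.

1) Threshold models can require $\Omega(k+r(k/\varepsilon)^{1/r})$ labels. For any models of bounded star number, $O(r(k/\varepsilon)^{1/r}+rk\operatorname{Log}k)$ labels suffice. The bounds match up to a constant whenever $(k/\varepsilon)^{1/r}\ge k\operatorname{Log}k$.
2) For $r\ge3$, models of VC dimension 1 and disagreement coefficient at most 6 can require $\Omega(k+r(k^2/\varepsilon)^{1/r})$ labels. For fixed $r$, we match this up to logarithmic factors for all models of bounded VC dimension and uniformly bounded disagreement coefficient.
3) Methods that select points only through their membership in disagreement regions and the labels predicted outside them can require $\Omega(r(k^{r-1}/\varepsilon)^{1/r})-O(rk)$ labels on thresholds. As $\varepsilon\to0$, they lose a factor of order $k^{1-2/r}$.

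Our upper bounds concern the number of labels. We make no claim about running time.

Section 2 reviews related work. Section 3 defines the problem and proves the general lower bounds. Section 4 treats region-based methods. Section 5 presents the algorithms, and Section 6 concludes.

## 2 Related Work

### 2.1 Learning Multiple Target Models

In the realizable case, [15, Corollary 2] applies CAL [6] to the union of the models. The resulting bound depends on the disagreement coefficient of the union, which can be $k$ times that of each model. Balcan *et al.* [1] combine learners for subclasses by dividing the budget among them. Huang *et al.* [14] study one-batch selection for multiple regression models.

The closest result is due to Black *et al.* [2]. They learn a labeling of $n$ points that is monotone in one of $k$ given orders with an optimal $\Theta(k+\log n)$ sequential queries. We treat the batch version of this problem, for general hypothesis spaces as well as orders. Theorem 1 shows that the additive dependence on $k$ does not survive for any fixed $r\ge2$.

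### 2.2 Active Learning

Searching one ordered list of $n$ items in $r\le\log_2 n$ rounds takes $\Theta(rn^{1/r})$ queries; see, e.g., [4]. Guarantees for batch AL with a single model appear in [5], [7]. We know of no earlier tight dependence on the number of models.

We use several existing tools. The star number and its relation to specifying sets are due to Hanneke and Yang [11]. Testing a class against a consensus labeling with a specifying set goes back to Hegedűs [13]. Our leave-one-out estimate follows Hanneke [10]. Our grouping lemma extends to partial labelings the observation of Bondy [3] that $k$ distinct labelings can be separated by $k-1$ points.

## 3 Query Complexity with a Limited Number of Batches

### 3.1 Notations and Definitions

An *instance* consists of a finite pool $\mathcal X$, a known distribution $P$ on $\mathcal X$, and hypothesis spaces $\mathcal C_1,\dots,\mathcal C_k\subseteq\{0,1\}^{\mathcal X}$. The unknown target $h^*$ belongs to $\bigcup_i\mathcal C_i$. Let $\mathrm{err}(h)=P(h\ne h^*)$ and $\nu_i=\min_{h\in\mathcal C_i}\mathrm{err}(h)$.

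Distances, balls and diameters refer to $P(h\ne h')$. For a set $F$ of hypotheses, $\mathrm{DIS}(F)$ is the set of points on which two members of $F$ differ. The *version space* of model $i$ consists of the members of $\mathcal C_i$ that agree with all labels seen so far. We write $[n]=\{1,\dots,n\}$, and $\lesssim$ hides absolute constants.

**Definition 1** (Batch query complexity). An $r$-batch learner submits at most $r$ sets of points for labeling. Each set, including its size, may depend on earlier answers and on random bits. The learner then outputs $h_i\in\mathcal C_i$ for every $i$. The *query complexity* of an instance is the least $N$ such that some $r$-batch learner always uses at most $N$ queries and satisfies
$$\mathbb P\big(\mathrm{err}(h_i)\le\nu_i+\varepsilon\big)\ge1-\delta\quad\text{for every } i \text{ and every } h^*\in\textstyle\bigcup_j\mathcal C_j .$$

**Definition 2** (Star number, [11]). The star number of $\mathcal C$ is the largest size of a set $T$ for which there is an $h_0\in\mathcal C$ with the following property: for each $x\in T$, some $h\in\mathcal C$ differs from $h_0$ on $T$ exactly at $x$.

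**Definition 3** (Disagreement coefficient, [9]). For $h\in\mathcal C$, let $\mathrm B_{\mathcal C}(h,\rho)$ be the ball of radius $\rho$ in $\mathcal C$. Then
$$\theta_h^{\mathcal C}(\varepsilon)=\max\Big\{1,\ \sup_{\rho>\varepsilon}P(\mathrm{DIS}(\mathrm B_{\mathcal C}(h,\rho)))/\rho\Big\}.$$

For given $k,r,\varepsilon,\delta$, we consider the worst query complexity over two families of instances.

- For $\Lambda^{\mathrm{star}}(s)$, every $\mathcal C_i$ has star number at most $s$, where $s\ge1$.
- For $\Lambda^{\mathrm{dis}}(d,\theta)$, every $\mathcal C_i$ has VC dimension at most $d$, where $d\ge1$, and $\theta_h^{\mathcal C_i}(\varepsilon)\le\theta$ for all $h\in\mathcal C_i$.

Neither family assumes any relation between different models. A *threshold model* is a chain of hypotheses in the pointwise order, such as the indicators of the prefixes of an ordering of $\mathcal X$. It has star number at most 2, VC dimension at most 1 and disagreement coefficient at most 2.

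Finally, given nonempty sets of hypotheses $(F_i)_{i\in I}$, put $p_i(x)=*$ if $x\in\mathrm{DIS}(F_i)$. Otherwise let $p_i(x)$ be the common value of $F_i$ at $x$. The *vote* of $x$ is
$$v(x)=|\{i\in I:p_i(x)=*\}|.$$
This is the count by which DIAM ranks points.

### 3.2 Lower Bounds for Multiple Models

**Theorem 1.** *Let $\delta\le1/3$, $\varepsilon\le1/(8k)$ and $r\le\log_2(1/\varepsilon)$.*

*(a) If $r\ge2$, then $\Lambda^{\mathrm{star}}(2)\gtrsim k+r(k/\varepsilon)^{1/r}$. This holds already for threshold models.*

*(b) If $r\ge3$, then $\Lambda^{\mathrm{dis}}(1,6)\gtrsim k+r(k^2/\varepsilon)^{1/r}$.*

*Proof.* Let $\Lambda$ be the worst query complexity over threshold instances in (a), and let $\Lambda=\Lambda^{\mathrm{dis}}(1,6)$ in (b). We may assume that $\Lambda$ is finite.

*Preliminaries.* Suppose a pair $(i,h^*)$ with $h^*\in\mathcal C_i$ is drawn at random. By fixing the random bits of a valid learner, we get a deterministic learner that *succeeds*, meaning $\mathrm{err}(h_i)\le\varepsilon$, with probability at least $2/3$. If every point has mass greater than $2\varepsilon$, then for each transcript and each $i$ it succeeds on at most one target.

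On a chain of targets, a batch of $m$ queries has at most $m+1$ outcomes. By induction and the AM–GM inequality, $j$ batches with $N$ queries in total produce at most
$$G_j(N)=(1+N/j)^j$$
transcripts, where $G_0(N)=1$.

We also have
$$\Lambda\ge k/3\qquad\text{and}\qquad\Lambda\ge r/3. \tag{1}$$
For the first bound, take $k$ equally likely points and $\mathcal C_i=\{0,\mathbf 1_{\{i\}}\}$. No output is $\varepsilon$-close to both members of $\mathcal C_i$. Hence, on the target $0$, point $i$ is queried with probability at least $1-2\delta\ge1/3$.

For the second bound, let all models be the thresholds on $n$ equally likely points, where $n$ is maximal subject to $1/n>2\varepsilon$. Counting transcripts gives $2^\Lambda\ge\frac23(n+1)\ge1/(3\varepsilon)\ge\varepsilon^{-1/3}$.

In the rest of the proof, $N=\max\{\Lambda,k\}$ and $G=G_{r-2}(N)$.

*Construction for (a).* Put $M=\lceil8N/k\rceil$ and $B=\lceil16NG/k\rceil$. The pool has $M$ segments, each made of $k$ blocks of $B$ ordered points, and $P$ is uniform. Model $i$ consists of the prefixes of an ordering that runs through the segments in turn and lists block $i$ first within each segment.

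Draw $(\sigma,i,b)$ uniformly from $[M]\times[k]\times[B]$. The target equals 1 exactly on the segments before $\sigma$ and on the first $b$ points of block $(\sigma,i)$. It belongs to $\mathcal C_i$.

Suppose that $1/(MkB)>2\varepsilon$, and consider a deterministic learner with $N$ queries. Its first batch touches at most a fraction $N/(Mk)\le1/8$ of the blocks. If block $(\sigma,i)$ is untouched, the answers depend only on $\sigma$, and therefore so does the second batch. Let this batch contain $n_{\sigma i}$ points of block $(\sigma,i)$.

The $B$ targets of an untouched block form a chain and produce at most $(n_{\sigma i}+1)G$ transcripts. For each $\sigma$, the number of successes in untouched blocks is thus at most
$$\sum_i(n_{\sigma i}+1)G\le2NG\le kB/8 .$$
The success probability is at most $1/4$, a contradiction. Hence $1/(2\varepsilon)\le MkB\le153N^2G/k$, that is,
$$k/\varepsilon\le306\,N^2G. \tag{2}$$

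*Construction for (b).* Since $r\ge3$, we have $G\ge N\ge k$. Put
$$M=\lceil16NG/k^2\rceil,\qquad U=kM,\qquad B=\lceil16N/k\rceil .$$
The pool contains a *spine* of $U$ ordered points, each of mass $1/(2U)$. It also contains $U$ blocks, indexed modulo $U$, each with $B$ ordered points of mass $1/(2UB)$.

For $u\in[U]$ and $0\le b\le B$, let $h_{i,u,b}$ equal 1 exactly on the first $u$ spine points and on the first $b$ points of block $u+iM$. Let $\mathcal C_i$ consist of all the $h_{i,u,b}$. Thus all models use the same blocks, but attach them to the spine at different places.

The members of $\mathcal C_i$ are paths from the root of a tree, so the VC dimension is at most 1. Consider a ball of radius $\rho$ in $\mathcal C_i$.

- If $\rho<1/(2U)$, the ball involves a single $u$, and its disagreement region has mass at most $2\rho$.
- Otherwise it involves at most $4U\rho+1\le6U\rho$ consecutive values of $u$. Each contributes one spine point and one block, of total mass $1/U$.

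The disagreement coefficient is therefore at most 6.

Draw $(i,u,b)$ uniformly from $[k]\times[U]\times[B]$. Suppose that $1/(2UB)>2\varepsilon$, and consider a deterministic learner with $N$ queries. The hypotheses $g_u=h_{i,u,0}$ do not depend on $i$, and they form a chain. Call $(i,u)$ *exposed* if, on the target $g_u$, one of the first $r-1$ batches touches block $u+iM$.

The answers to the first $r-2$ batches on the targets $g_u$ divide $[U]$ into at most $G$ intervals. Cutting these at the multiples of $M$ gives at most $G+k\le2G$ intervals, each of length at most $M$. On each such interval, the queries of the first $r-1$ batches are fixed, and the map $(i,u)\mapsto u+iM \bmod U$ is injective. Hence at most $2GN\le kU/8$ pairs are exposed.

If $(i,u)$ is not exposed, the first $r-1$ batches get the same answers on $h_{i,u,b}$ as on $g_u$. The last batch then depends only on $u$. Let it contain $n_{ui}$ points of block $u+iM$. These $k$ blocks are distinct, so for each $u$ the unexposed pairs yield at most $\sum_i(n_{ui}+1)\le2N\le kB/8$ successes.

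The success probability is again at most $1/4$, a contradiction. Hence $1/(2\varepsilon)\le2UB\le578N^2G/k^2$, that is,
$$k^2/\varepsilon\le1156\,N^2G. \tag{3}$$

*Conclusion.* With the convention $0^0=1$,
$$N^2G\le\frac{(N+r)^r}{(r-2)^{r-2}}\le e^2r^2\Big(\frac{N+r}{r}\Big)^r .$$
Also $(1156e^2r^2)^{1/r}\le200$ for $r\ge2$. So (2) and (3) give $N+r\ge r(k^j/\varepsilon)^{1/r}/200$, with $j=1$ and $j=2$ respectively. By (1), $N+r\le6\Lambda$ and $k\le3\Lambda$, which proves both claims. □

**Remark 1.** In (a), the second batch must be spread over $k$ blocks, only one of which matters. This costs one factor of $k$. In (b), each block also serves as a hiding place at $k$ different spine positions, so the same pool holds $k$ times as many hiding places. This costs the second factor.

## 4 Limits of Region-based Selection

Let the $p_i$ be computed from the current nonempty version spaces. The vectors $(p_i(x))_i$ partition the pool into *cells*.

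**Definition 4.** A learner is *region-based* if it forms each batch as follows. It first assigns every query to a cell, by any randomized rule. Given the history and this assignment, each query is distributed as $P$ conditioned on its cell. The final outputs are unrestricted.

Batch CAL on the union is region-based. So is sampling in proportion to the votes, and so is taking the points with the most votes from a uniform pool with ties broken at random. The definition does not cover the feature-based diversity term that [15] adds to its deep implementation.

**Theorem 2.** *Let $\delta\le1/3$, $\varepsilon\le1/(8k)$ and $r\ge2$. There are $k$ threshold models on which every region-based $r$-batch learner satisfying Definition 1 has budget*
$$N\ge\frac{r}{816}\Big(\frac{k^{r-1}}{\varepsilon}\Big)^{1/r}-\frac{rk}{8}.$$

*Proof.* Let $B$ be maximal subject to $1/(kB)>2\varepsilon$, so that $B+1\ge1/(2k\varepsilon)$. Take $k$ blocks of $B$ ordered points with the uniform distribution. Let $\mathcal C_i$ consist of the prefixes of block $i$, including the empty one.

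Run the learner on the target $0$. The disagreement region of model $i$ is the part of block $i$ that precedes every queried point of that block. When nonempty, it is a single cell. Fix an $i$ whose region receives at most $N/k$ queries in expectation over the whole run. Let $m_t$ be the number it receives in batch $t$, and let $y_t-1$ be its size after that batch. Thus $y_0=B+1$.

Condition on the history and the assignment for batch $t$. If $m_t\ge1$, then $y_{t-1}\ge2$, and a union bound gives $\mathbb P(y_t\le z)\le2m_tz/y_{t-1}$ for $z>0$. Integrating this tail yields $\mathbb E\sqrt{y_{t-1}/y_t}\le2\sqrt{2m_t}$. If $m_t=0$, then $y_t=y_{t-1}$. Therefore
$$Y=\prod_{t=1}^r\frac{\sqrt{y_{t-1}/y_t}}{3\sqrt{1+m_t}}\qquad\text{satisfies}\qquad\mathbb EY\le1 .$$
By Markov's inequality, with probability at least $3/4$ we have both $Y\le8$ and $\sum_tm_t\le8N/k$.

As in the proof of (1), the first point of block $i$ must be queried with probability at least $1/3$, and in that case $y_r=1$. The two events intersect, so the AM–GM inequality gives
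$$\frac1{2k\varepsilon}\le B+1\le64\cdot9^r\Big(1+\frac{8N}{kr}\Big)^r .$$
The claim follows because $9\cdot128^{1/r}\le102$. □

## 5 Batch AL Methods for Multiple Models

By the argument of [15, Theorem 1], it suffices to find one $\hat h$ with $\mathrm{err}(\hat h)\le\varepsilon/2$. Indeed, the member of $\mathcal C_i$ nearest to $\hat h$ has error at most $\nu_i+2\,\mathrm{err}(\hat h)$. Both algorithms end with this projection, so they succeed for all models simultaneously.

Sampling in proportion to the votes works well on points shared by many models and poorly on the rest. We add a few deterministic queries that deal with the rest. If $K$ models survive these queries, the points with fewer than about $K$ votes no longer cause a loss.

### 5.1 Grouping the Models

Fix nonempty sets $(F_i)_{i\in I}$ with vote function $v$. A *level* is a number $\mu\in\{\frac12,1,2,4,\dots\}$ with $\mu\le|I|/2$. There are at most $1+\log_2k$ levels. Every integer $K\in[1,|I|]$ has a level with $2\mu\le K<4\mu$. Put $X_\mu=\{x:v(x)\le\mu\}$.

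**Lemma 1.** *For each level $\mu$ one can construct, without queries, a set $S_\mu\subseteq X_\mu$, a family $\mathcal J_\mu$ of subsets of $I$, and labelings $g_J:X_\mu\to\{0,1\}$ for $J\in\mathcal J_\mu$, with the following properties.*

*(i) $|S_\mu|\le4|I|$ and $\sum_{J\in\mathcal J_\mu}|J|\le2|I|$.*

*(ii) Let $T\supseteq S_\mu$, and let $I'\subseteq I$ have $|I'|\ge2\mu$. Suppose that each $F_i$ with $i\in I'$ contains a hypothesis agreeing with $h^*$ on $T$. Then some $J\in\mathcal J_\mu$ contains $I'$, and every such $J$ has $g_J=h^*$ on $T\cap X_\mu$.*

*Proof.* We build a tree of subsets of $I$ with root $I$. A node $J$ has a *conflict* at $x\in X_\mu$ if both 0 and 1 occur among the values $p_i(x)$, $i\in J$.

If $J$ has a conflict, choose one such $x$ and add it to $S_\mu$. Form
$$J_c=\{i\in J:p_i(x)\in\{c,*\}\},\qquad c=0,1,$$
and keep as children those of size at least $2\mu$. Both sets are proper subsets of $J$, and $|J_0|+|J_1|\le|J|+\mu$.

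If $J$ has no conflict, add it to $\mathcal J_\mu$. Let $g_J(x)$ be the common value of the $p_i(x)\neq *$ with $i\in J$. This value exists because $|J|>\mu\ge v(x)$.

Give each node the weight $w(J)=|J|-\mu$, so that $w(J)\ge|J|/2\ge1/2$. The weights of two children sum to at most the weight of their parent. An only child weighs at least 1 less than its parent. If $n_1$ nodes have exactly one child, it follows that
$$n_1+\sum_{J\text{ a leaf}}w(J)\le|I| .$$
Every member of $\mathcal J_\mu$ is a leaf, so $\sum_{J\in\mathcal J_\mu}|J|\le2|I|$. If there are $n_0$ leaves, then $n_1+n_0/2\le|I|$. The tree therefore has fewer than $n_1+2n_0\le4|I|$ nodes. This proves (i).

In (ii), we have $p_i(x)\in\{h^*(x),*\}$ for all $i\in I'$ and $x\in T$. If a node $J\supseteq I'$ is split at $x$, then $J_{h^*(x)}$ contains $I'$ and is large enough to be a child. Descending from the root, we reach some $J\in\mathcal J_\mu$ that contains $I'$.

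Now take any such $J$ and any $x\in T\cap X_\mu$. Since $|I'|>v(x)$, some $i\in I'$ has $p_i(x)\ne *$. Hence $g_J(x)=p_i(x)=h^*(x)$. □

### 5.2 Models with Bounded Star Number

**Lemma 2.** *Let $\mathcal C$ have star number at most $s$.*

*(i) For any $X'\subseteq\mathcal X$ and $g:X'\to\{0,1\}$, there is a set $T\subseteq X'$ with $|T|\le s+1$ such that every $h\in\mathcal C$ agreeing with $g$ on $T$ agrees with $g$ on $X'$.*

*(ii) Draw $m$ independent points from a distribution $Q$. Let $E$ be the set of points misclassified by some $h\in\mathcal C$ that agrees with $h^*$ on the sample. Then $\mathbb E\,Q(E)\le(s+1)/(m+1)$, whether or not $h^*\in\mathcal C$.*

*Proof.* Suppose that, for each $x\in T$, some $h_x\in\mathcal C$ differs from a fixed labeling on $T$ exactly at $x$. Then for any $x_0\in T$, the set $T\setminus\{x_0\}$ satisfies Definition 2 with center $h_{x_0}$. Thus $|T|\le s+1$.

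For (i), take an inclusion-minimal $T\subseteq X'$ on which agreement with $g$ forces agreement on $X'$. Minimality supplies the hypotheses $h_x$.

For (ii), draw $m+1$ points. Call an index critical if some $h\in\mathcal C$ errs on that draw and on no other. By the observation above, at most $s+1$ indices are critical. The last index is critical with probability $\mathbb E\,Q(E)$, and exchangeability finishes the proof. □

**Algorithm 1** Screened vote sampling

**Input:** the instance, the number of batches $r$, a sample size $m$.
**Output:** $h_i\in\mathcal C_i$ for $i\in[k]$.

1. Repeat $r$ times:
   - (a) Apply Lemma 1 to the nonempty version spaces $(V_i)_{i\in I}$. Let $W=\sum_xP(x)v(x)$.
   - (b) For each level $\mu$, each $J\in\mathcal J_\mu$ and each $i\in J$, take the set $T_{\mu,J,i}$ given by Lemma 2(i) for $\mathcal C_i$ and $g_J$. Let $T$ be the union of all these sets and all the $S_\mu$.
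   - (c) In one batch, query $T$ and $m$ independent points from $Q=vP/W$. Omit the sample if $W=0$.
2. Choose $\hat h$ in any nonempty version space. Return its nearest member in each $\mathcal C_i$.

**Theorem 3.** *For all $k,r\ge1$ and $\varepsilon,\delta\in(0,1)$,*
$$\Lambda^{\mathrm{star}}(s)\lesssim rs\Big(\Big(\frac{k}{\varepsilon\delta}\Big)^{1/r}+k\operatorname{Log}k\Big).$$

*Proof.* Let $E_i$ be the set of points misclassified by some member of $V_i$, and let $\Phi=\sum_iP(E_i)$. Initially $\Phi\le k$. Since $\mathrm{DIS}(V_i)\subseteq E_i$, we always have $W\le\Phi$.

Condition on the history before a batch. Let $I'$ be the set of $i$ such that $V_i$ contains a hypothesis agreeing with $h^*$ on $T$. This set is nonempty and does not depend on the random sample. Choose the level with $2\mu\le|I'|<4\mu$, and take $J\supseteq I'$ from Lemma 1.

If $i\in I'$ and $h\in V_i$ agrees with $h^*$ on $T$, then $h=g_J$ on $T_{\mu,J,i}$, and hence on all of $X_\mu$. This applies in particular to $h^*$. Thus every surviving hypothesis is correct on $X_\mu$.

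The new error regions $E_i'$ therefore lie in $\{v>\mu\}$, and they are empty for $i\notin I'$. If $W=0$, they have mass zero. Otherwise $P(E_i')\le WQ(E_i')/\mu$, and Lemma 2(ii) gives
$$\mathbb E\,\Phi'\le|I'|\cdot\frac W\mu\cdot\frac{s+1}{m+1}\le\frac{4(s+1)}m\,\Phi .$$

Take $m=\lceil4(s+1)(2k/(\varepsilon\delta))^{1/r}\rceil$. After $r$ batches, $\mathbb E\,\Phi\le\varepsilon\delta/2$. Hence $\mathrm{err}(\hat h)\le\Phi\le\varepsilon/2$ with probability at least $1-\delta$. Each batch contains at most $m+(1+\log_2k)(4k+2k(s+1))$ points. □

### 5.3 Models with Bounded Disagreement Coefficient

We now assume the conditions defining $\Lambda^{\mathrm{dis}}(d,\theta)$. They imply
$$P(\mathrm{DIS}(F))\le\theta\max\{\operatorname{diam}F,\varepsilon\}\qquad\text{for all }F\subseteq\mathcal C_i. \tag{4}$$

**Theorem 4.** *For all $k,r\ge1$ and $\varepsilon,\delta\in(0,1)$,*
$$\Lambda^{\mathrm{dis}}(d,\theta)\lesssim r\theta d\,\operatorname{Log}^2\!\Big(\frac{kr\theta}\delta\Big)\Big(\Big(\frac{k^2}\varepsilon\Big)^{1/r}+k\operatorname{Log}\frac1\varepsilon\Big).$$

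Lemma 2(i) is no longer available. A model can still be screened cheaply on $X_\mu$ once it has been localized outside $X_\mu$. We therefore let screening run one batch behind sampling, and this delay costs the second factor of $k$.

We use two published results.

- **Nets** [12]. For a set system of VC dimension $D$, a distribution and $\eta\in(0,1)$, some $O(D\eta^{-1}\operatorname{Log}(1/\eta))$ points of the support meet every set of measure greater than $\eta$. We apply this to the sets $\{h\ne h'\}$ with $h,h'\in\mathcal C_i$, which have VC dimension $O(d)$.
- **Passive learning** [8], [9], restated in [15, Lemma 1]. Let $\mathcal H\ni h^*$ have VC dimension $D$. With probability at least $1-\delta'$, every member of $\mathcal H$ consistent with $O\big(\eta^{-1}(D\operatorname{Log}\theta_{h^*}^{\mathcal H}(\eta)+\operatorname{Log}(1/\delta'))\big)$ independent examples has error at most $\eta$.

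**Lemma 3.** *Let $V\subseteq\mathcal C_i$, $X'\subseteq\mathcal X$ and $\rho\ge\varepsilon$. Suppose that any two members of $V$ differ outside $X'$ on mass at most $\rho/2$. Then for every labeling $g$ of $X'$ there is a set $T\subseteq X'$ with $|T|\lesssim\theta d\operatorname{Log}\theta\operatorname{Log}(1/\varepsilon)$ such that $\{h\in V:h=g\text{ on }T\}$ is empty or has diameter at most $\rho$.*

*Proof.* Start with $T=\emptyset$. Suppose the current set $F=\{h\in V:h=g\text{ on }T\}$ has diameter $\Delta>\rho$. By (4), $\mathrm{DIS}(F)\cap X'$ has mass at most $\theta\Delta$. Add to $T$ a $1/(4\theta)$-net for $P$ conditioned on this set, which takes $O(\theta d\operatorname{Log}\theta)$ points.

Two hypotheses that remain in $F$ now differ on mass at most $\Delta/4+\rho/2\le3\Delta/4$. The process therefore ends after $O(\operatorname{Log}(1/\varepsilon))$ steps. □

Let $u:\mathcal X\to[0,2k]$, and let $Z>0$ satisfy $Z\ge\sum_xP(x)u(x)$. A *$(u,Z)$-draw* returns $x$ with probability $P(x)u(x)/Z$, and returns nothing with the remaining probability.

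**Lemma 4.** *Let $F\subseteq\mathcal C_i$ satisfy $u\ge1$ on $\mathrm{DIS}(F)$, and let $\kappa,\delta'\in(0,1)$. Make $m\ge C\kappa^{-1}(d\operatorname{Log}(k\theta)+\operatorname{Log}(1/\delta'))$ independent $(u,Z)$-draws, where $C$ is an absolute constant. With probability at least $1-\delta'$, every $h\in F$ agreeing with $h^*$ on the draws satisfies*
$$\sum_{x:\,h(x)\ne h^*(x)}P(x)u(x)\le\max\{\kappa Z,\varepsilon/2\}.$$

*Proof.* Represent "nothing" by a dummy point on which all hypotheses vanish, and let $Q$ be the law of a draw. Put $\eta_0=\max\{\kappa,\varepsilon/(2Z)\}$, and let $\eta>\eta_0$.

Since $u\ge1$ on $\mathrm{DIS}(F)$, the members of $F$ with $Q$-error at most $\eta$ have $P$-diameter at most $2\eta Z$. We have $2\eta Z>\varepsilon$, so by (4) their disagreement region has $P$-mass at most $2\theta\eta Z$. Its $Q$-mass is then at most $4k\theta\eta$. Adding $h^*$ enlarges the region by $Q$-mass at most $\eta$.

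Thus, under $Q$, the class $F\cup\{h^*\}$ has disagreement coefficient at most $5k\theta$ at center $h^*$ and scale $\eta_0$. Its VC dimension is at most $d+1$. Apply the passive learning bound with accuracy $\eta_0$. □

**Algorithm 2** Vote sampling with delayed screening

**Input:** the instance, $r$, $\varepsilon$, $\theta$, parameters $\kappa$ and $m$.
**Output:** $h_i\in\mathcal C_i$ for $i\in[k]$.

1. Query $m$ independent points from $P$. Let $(V_i)_{i\in I}$ be the nonempty version spaces. Set $F_i=\mathcal C_i$ and $a=\max\{k\kappa,\varepsilon/2\}$.
2. While $a>\varepsilon/2$ and fewer than $r$ batches have been used:
   - (a) Apply Lemma 1 to $(F_i)_{i\in I}$. For each level, set $\rho_\mu=\max\{4a/\mu,\varepsilon\}$ and $Z_\mu=2|I|\theta\rho_\mu$.
   - (b) For each $J\in\mathcal J_\mu$ and $i\in J$, apply Lemma 3 to $V_i,X_\mu,\rho_\mu,g_J$. Call the resulting set of points $T_{\mu,J,i}$ and the resulting set of hypotheses $F_{\mu,J,i}$.
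   - (c) Outside $D_{\mu,J}=\bigcup_{i\in J}\mathrm{DIS}(F_{\mu,J,i})$, each nonempty $F_{\mu,J,i}$ defines a single labeling. Choose a set $R_{\mu,J}$ of at most $|J|$ points there that separates the distinct labelings [3].
   - (d) Let $u_\mu(x)$ count the pairs $(J,i)$ with $x\in\mathrm{DIS}(F_{\mu,J,i})$. In one batch, query all the sets $S_\mu$, $T_{\mu,J,i}$ and $R_{\mu,J}$, together with $m$ independent $(u_\mu,Z_\mu)$-draws for each level.
   - (e) Remove inconsistent hypotheses from every $V_i$, and let $I'$ index the sets that remain nonempty. Choose the level with $2\mu\le|I'|<4\mu$ and a group $J\in\mathcal J_\mu$ containing $I'$. Set $I\leftarrow I'$, $F_i\leftarrow F_{\mu,J,i}$ and $a\leftarrow\max\{\kappa Z_\mu,\varepsilon/2\}$.
3. Choose $\hat h\in\bigcup_{i\in I}V_i$. Return its nearest member in each $\mathcal C_i$.

If the hypothesis of Lemma 3 fails in step 2(b), the algorithm stops with arbitrary outputs.

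*Proof of Theorem 4.* Set
$$\kappa^{-1}=32\theta\big((2k^2/\varepsilon)^{1/r}+k\big),\qquad\delta'=\frac{\delta}{2kr(1+\log_2k)},$$
and take the least $m$ allowed by Lemma 4. We have $u_\mu\le2k$ by Lemma 1. By Lemma 1, Lemma 3 and (4), we also have $\sum_xP(x)u_\mu(x)\le Z_\mu$.

Apply Lemma 4 to each $\mathcal C_i$ in the first batch, with $u\equiv k$ and $Z=k$. In later batches apply it, conditionally on the history, to every $F_{\mu,J,i}$. All these conclusions hold with probability at least $1-\delta$, and we assume that they do.

We claim that after each batch we have $h^*\in\bigcup_{i\in I}V_i$, $V_i\subseteq F_i$ for $i\in I$, and
$$\sum_{x:\,h(x)\ne h^*(x)}P(x)\max\{v(x),1\}\le a\qquad\text{for all }h\in\bigcup_{i\in I}V_i, \tag{5}$$
where $v$ is the vote function of $(F_i)_{i\in I}$. After the first batch this follows from $v\le k$.

Assume the claim holds before a later batch. By (5), two members of $V_i$ differ outside $X_\mu$ on mass at most $2a/\mu\le\rho_\mu/2$. Hence Lemma 3 applies in step 2(b).

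The target is never removed, so $I'\ne\emptyset$. Since $V_i\subseteq F_i$, Lemma 1(ii) provides the group $J$ in step 2(e). It also shows that $g_J=h^*$ on every $T_{\mu,J,i}$. Consequently the updated $V_i$ lies in $F_{\mu,J,i}$ for each $i\in I'$.

A surviving hypothesis $h$ and the target $h^*$ thus both lie in sets $F_{\mu,J,i}$ of this group, and they agree on $R_{\mu,J}$. They therefore agree outside $D_{\mu,J}$. On $D_{\mu,J}$, the function $u_\mu$ is at least 1 and at least the new vote function. Lemma 4 now gives (5) with the new value $a'$ of $a$. This proves the claim.

Suppose that $a'>\varepsilon/2$. Since $2|I|\theta\kappa\varepsilon\le\varepsilon/16$, we must have $\rho_\mu=4a/\mu$. Therefore
$$a'|I'|=8\theta\kappa\,a|I|\cdot\frac{|I'|}{\mu}\le32\theta\kappa\cdot a|I| .$$
If $a>\varepsilon/2$ after the first batch, then $a|I|\le k^2\kappa$ at that time. So if $a>\varepsilon/2$ after all $r$ batches, we would have
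$$\varepsilon/2<a|I|\le k^2(32\theta\kappa)^r\le\varepsilon/2,$$
which is impossible. The algorithm thus ends with $a\le\varepsilon/2$, and (5) gives $\mathrm{err}(\hat h)\le\varepsilon/2$.

In each batch, each of the $O(\operatorname{Log}k)$ levels uses at most $m+O(k\theta d\operatorname{Log}\theta\operatorname{Log}(1/\varepsilon))$ queries. Substituting the value of $m$ proves the bound. □

Combining Theorems 1, 3 and 4 gives the following.

**Corollary 1.** *Fix $r\ge3$, $s\ge2$, $d\ge1$, $\theta\ge6$ and $\delta\in(0,1/3]$. For all $k$ and all $\varepsilon\le\min\{1/(8k),2^{-r}\}$,*
$$\Lambda^{\mathrm{star}}(s)=\tilde\Theta\big(k+(k/\varepsilon)^{1/r}\big),\qquad\Lambda^{\mathrm{dis}}(d,\theta)=\tilde\Theta\big(k+(k^2/\varepsilon)^{1/r}\big),$$
*where $\tilde\Theta$ hides factors polylogarithmic in $k/\varepsilon$.*

**Remark 2.** We have
$$(k/\varepsilon)^{1/(r+1)}\le\max\{k,\varepsilon^{-1/r}\}\quad\text{and}\quad(k^2/\varepsilon)^{1/(r+2)}\le\max\{k,\varepsilon^{-1/r}\}.$$
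So the multiplicative price of $k$ models can be traded for extra batches. For fixed $r$ and up to logarithmic factors, the cost $k+\varepsilon^{-1/r}$ is reached with $r+1$ batches under a star number bound, and with $r+2$ batches under a disagreement coefficient bound. For $r\ge2$, Theorem 1 with $\varepsilon=k^{-r}$ shows that neither number can be reduced.

**Remark 3.** The results carry over to an unknown distribution with enough unlabeled data. The lower bounds already give the learner the distribution and arbitrary queries. For the upper bounds, draw a pool large enough that all distances in $\bigcup_i\mathcal C_i$ are accurate to $\varepsilon/4$, and run the algorithms with accuracy $\varepsilon/2$.

Restricting to the pool does not increase star numbers. With high probability it increases $\theta$ by at most a constant factor. To see this, note that each empirical ball of radius $\rho>\varepsilon/2$ lies in a true ball of dyadic radius $O(\rho)$ centered in a fixed finite $\varepsilon$-cover. A large pool estimates the masses of these finitely many disagreement regions to within $\varepsilon$.

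For example, Theorem 4 covers homogeneous linear classifiers on $k$ arbitrarily dependent feature maps, each with a standard Gaussian marginal in $\mathbb R^d$. There $\theta=O(\sqrt d)$ [9].

## 6 Conclusion

For a fixed number $r\ge3$ of batches and a target in the union of the models, we have determined up to logarithmic factors how far labels can be shared. Relative to one model, the leading term grows by $k^{1/r}$ for bounded star number. It grows by $k^{2/r}$ for bounded VC dimension and disagreement coefficient. Region-based selection pays at least order $k^{1-1/r}$. The vote count of DIAM nevertheless gives a sampling distribution that attains the optimal exponents once screening queries are added.

We have not determined the exact logarithmic factors or the optimal joint dependence on $k$ and $s,d,\theta$. The batch complexity of the agnostic case is also not addressed here.
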